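# Learning in Price Games with Many Stable Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benaïm, Hofbauer and Hopkins proved that, in an unstable monocyclic game, almost all best response paths approach one Shapley polygon. Their simulations suggested the same for a discrete Varian duopoly used in experiments. We show that this conclusion cannot be extended to all Varian duopolies. Suppose that the share of informed buyers is small and that the $N$ prices form a geometric grid, with $N$ large and $N\equiv1\pmod4$. Then the single population best response dynamics have at least $2^{N/5}$ asymptotically stable Shapley polygons, although the game is positive definite and has a unique symmetric equilibrium. If more than a third of buyers are informed, fine geometric or equally spaced grids have exactly one polygon. So does the experimental game. For every informed share in $(0,1)$, the time averages of all polygons approach one explicit distribution as the grid is refined. Its profit exceeds the equilibrium profit by a factor that is unbounded as the informed share approaches one.

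*JEL classification numbers:* C72, C73, D43, D83.

*Keywords:* Best Response Dynamics, Shapley Polygons, Edgeworth Cycles, Price Dispersion, TASP.

## 1 Introduction

When equilibrium is unstable, a theory of learning has to predict something else. Benaïm, Hofbauer and Hopkins (2005), henceforth BHH, propose the time average of the Shapley polygon, or TASP. This presumes that one cycle attracts learning from nearly every starting point. They prove that it does in monocyclic games with an unstable fully mixed equilibrium. Their result on average play in positive definite games, Proposition 8, takes it as a hypothesis. Their leading application, the Varian (1980) duopoly studied experimentally by Morgan, Orzen and Sefton (2006), is positive definite but not monocyclic. For that game the evidence of uniqueness is numerical.

In this paper we find that uniqueness can fail very badly in Varian's model. When few buyers compare prices, the number of stable cycles on a geometric price grid can grow exponentially with the number of prices. These games satisfy every hypothesis of BHH's Proposition 8 except the one about the polygon. The cycles differ in which prices sellers skip on their way down.

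We also show what survives. On fine regular grids, skipping dies out if more than a third of buyers are informed, and the polygon is then unique. A direct estimate gives the same conclusion for the experimental game, confirming BHH's simulations. Moreover, however many polygons there are, on a fine grid they all have nearly the same time average. We compute its limit, which can be very far from Nash equilibrium. All our results concern a single population of sellers who play exact best replies.

Hopkins and Seymour (2002) established the instability of dispersed price equilibria. Lahkar (2011) did so for perturbed best response dynamics, found limit cycles numerically, and proved that one exists in a simple case. Heymann (2026) obtains a stable cycle in an auction that is formally a three price case of our game. Linear return maps have long been used to study given cycles (Shapley (1964), Gaunersdorfer and Hofbauer (1995), Krishna and Sjöström (1998)), and Biggar and Papadimitriou (2026) give a general spectral test of stability. The difficulty here is to find the cycles, and to control their spectra as the dimension grows.

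## 2 An Overview: Undercutting versus Skipping

In the cycle described by Edgeworth (1925), sellers cut their price step by step until it pays to return to the top. Call one such descent a *round*. If beliefs are averages of past play, each price is charged until enough belief has accumulated on it to make a cut worthwhile.

Beliefs also carry traces of earlier rounds. Suppose that the next two prices below the current one were heavily used in the past. It may then be best to move directly to the lower of the two, so that a price is *skipped*. This alters the time spent at neighbouring prices, which can cause further skips in later rounds. Working against this, old traces fade. They fade quickly when many buyers are informed, because rounds are then long.

When traces fade slowly, we find a pattern of skips on three adjacent prices that sustains itself. It drifts by one price per round and repeats after nine rounds. Copies of it can be placed side by side, separated by a single price that is not skipped. The phase of each copy relative to its neighbour can be chosen in two ways. A grid of $N$ prices therefore offers about $N/4$ binary choices.

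The pattern has something in common with the discrete breathers of lattice dynamics (MacKay and Aubry (1994)). The recursion that determines the skips, (12) below, is a form of the carrier rule of the box-ball system (Takahashi and Satsuma (1990)) and is related to Pitman's (1975) transformation. We use no results from these literatures.

## 3 The Model

Two sellers have zero costs, and buyers have reservation price one. A share $\varphi\in(0,1)$ of buyers go to the cheaper seller and the rest divide equally. A tie splits the market. Write
$$b=1+\varphi,\qquad r=\frac{1+\varphi}{1-\varphi},\qquad L=\log r .$$
Prices at or below $1/r$ are dominated, so we take a grid $1=p_1>\dots>p_N>1/r$. After scaling, the payoff to $p_i$ against $p_j$ is
$$A_{ij}=p_i\bigl(1+\varphi\,\mathrm{sgn}(p_j-p_i)\bigr).\tag{1}$$
This game is positive definite by Proposition 10 of BHH.

Put $y_j=1/p_j$, and extend this sequence to all integers by $y_{j+N}=ry_j$. Let $h_j=y_{j+1}-y_j$ and $s_j=\log y_j$. The *mesh* is $\Delta=\max_j h_j/y_j$. We always assume $\Delta<\varphi$, which excludes symmetric pure equilibria. The *geometric grid* is $p_j=r^{-(j-1)/N}$. The *equally spaced grid* is $p_j=1-(j-1)(1-1/r)/N$.

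Beliefs $x$ lie in the simplex. The best response dynamics are
$$\dot x=\beta-x,\qquad \beta(t)\in BR(x(t)),\tag{2}$$
and we call $\beta$ the play. Weighted fictitious play with forgetting factor $\delta$ is
$$x_{n+1}=\delta x_n+(1-\delta)e_{i_n},\tag{3}$$
where $i_n$ is any pure best reply to $x_n$.

**Definition 1** *A **Shapley polygon** is a closed orbit of (2) on each edge of which a pure strategy is played. Its **TASP** is the average of play over one period.*

We place strategy $j$ at the point $s_j$ of the circle $\mathbf R/L\mathbf Z$. Let $B$ be the set of beliefs whose pure best replies lie in an arc of length less than $\log b$. This set is open and contains every belief with a unique best reply. Hence it is dense and has full measure.

## 4 Counting Shapley Polygons

Our main result is a lower bound.

**Proposition 1** *There is $\varphi_0>0$ with the following property. For each $\varphi\in(0,\varphi_0)$ and all sufficiently large $N\equiv1\pmod 4$, the game (1) on the geometric grid has at least $2^{N/5}$ asymptotically stable Shapley polygons. Its symmetric Nash equilibrium is unique and fully mixed.*

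**Proof:** See the Appendix. ∎

Each of these polygons attracts an open set of beliefs. Positive definiteness and a unique equilibrium therefore place no bound on the number of attracting cycles, even among Varian duopolies.

The situation changes when many buyers are informed. In the duopoly of Morgan, Orzen and Sefton discussed by BHH, a seller sells 66, 36 or 6 units at an integer price between 0 and 100. Deleting the strictly dominated prices $0,\dots,9$ leaves (1) with $\varphi=5/6$ and prices $1.00,0.99,\dots,0.10$. We call this the *experimental game*.

**Proposition 2** *Assume one of the following.*

*(a) For some $\kappa<r-1$, the grid satisfies $h_{j+1}\le\kappa h_j$ for all $j$, and its mesh is sufficiently small given $\varphi$ and $\kappa$.*

*(b) The game is the experimental game.*

*Then there is exactly one Shapley polygon. It visits all prices in descending order, is asymptotically stable, and attracts every solution of (2) starting in $B$. Average play along these solutions converges to its TASP. For (3), from any initial belief, all limit points of average play approach the TASP as $\delta\to1$.*

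**Proof:** See the Appendix. ∎

Case (a) covers all sufficiently fine geometric or equally spaced grids when $r>2$, that is, when $\varphi>1/3$.

## 5 Average Play on Fine Grids

The cycles of Proposition 1 differ only on the scale of the grid. Aggregate behaviour is described by the distribution function
$$\tilde F(p)=1-\frac1L\log\frac{r+p^{-2}}{r+1},\qquad \frac1r\le p\le1 .\tag{4}$$

**Proposition 3** *Fix $\varphi\in(0,1)$ and $\varepsilon>0$. On every grid of sufficiently small mesh, the following have distribution functions uniformly within $\varepsilon$ of $\tilde F$:*

*(i) the TASP of every Shapley polygon;*

*(ii) every limit point of average play under (2), starting in $B$;*

*(iii) every limit point of average play under (3), from any initial belief, provided $\delta$ is close enough to one given the grid.*

**Proof:** See the Appendix. ∎

With a continuum of prices, Varian's equilibrium is $F^*(p)=(r-1/p)/(r-1)$, and it yields profit $1-\varphi$. Along a polygon all sellers charge the same price, so average profit equals average price.

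**Corollary 1** *The ratio of the mean of $\tilde F$ to the equilibrium profit is*
$$\frac{\arcsin\varphi}{\sqrt{1-\varphi^2}\;\operatorname{artanh}\varphi}>1.\tag{5}$$
*As $\varphi\to1$, this ratio tends to infinity and $\sup_p|\tilde F(p)-F^*(p)|\to1$.*

**Proof:** The mean is
$$\frac2L\int_{1/r}^1\frac{dp}{1+rp^2}=\frac{2\arcsin\varphi}{L\sqrt r},$$
and $L=2\operatorname{artanh}\varphi$. The inequality in (5) follows by integrating $[(1-u^2)(1-\varphi^2)]^{-1/2}>(1-u^2)^{-1}$ over $0<u<\varphi$. For $L\ge1$ and $p=L/r$, we have $F^*(p)\ge1-1/L$ and $\tilde F(p)\le\log(2L^2)/L$. ∎

## 6 Empirical Implications

At $\varphi=5/6$, the largest difference between $\tilde F$ and $F^*$ is about $0.07$, yet the ratio (5) is about $1.49$. These are fine grid limits, and we have not bounded their error for the 91 prices of the experiment. They suggest that profits separate the two theories better than price distributions do. Corollary 1 shows that the resemblance between the distributions also disappears when nearly all buyers are informed. In a related design, Cason, Friedman and Hopkins (2021) find prices skewed upwards in their unstable treatment.

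By Proposition 3, aggregate price data on a fine grid can hardly distinguish among the cycles of Proposition 1. One would have to examine the sequence of price changes.

## 7 Conclusions

The uniqueness that BHH observed in their application is a theorem, but it is not a general property of Varian's model. Exponentially many stable cycles can coexist. The TASP nevertheless remains a sharp prediction on fine grids, because all cycles share one limiting average.

We have not computed $\varphi_0$, and our construction requires it to be small. Uniqueness on fine geometric grids for $\varphi_0\le\varphi\le1/3$ remains open, as does multiplicity on equally spaced grids. We have not treated noisy best replies or markets with more than two sellers.

## Appendix

### Preliminaries

Let $k$ be the $L$-periodic function with $k(0)=1$ and $k(s)=be^{-s}$ for $0<s<L$. Then $A_{ji}=p_ik(s_j-s_i)$. We have $|1-k|\le\varphi$, with $k>1$ on $(0,\log b)$ and $k<1$ on $(\log b,L)$. Note that $2\log b<L$. For a mixed strategy $\beta$,
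$$p\cdot\beta-\beta\cdot A\beta=\varphi\sum_{i<j}\beta_i\beta_j(p_i-p_j),\tag{6}$$
which is positive unless $\beta$ is pure.

Along a solution of (2), put $X=e^tx$, so that $\dot X=e^t\beta$. Define
$$V(X)=\max_i(AX)_i,\qquad g_j=V(X)-(AX)_j,\qquad Z_j=p_jX_j,\qquad \tau=p\cdot X.$$
We call $g_j$ the *gap* of $j$, and extend $g$ and $Z$ periodically in $j$.

Almost everywhere, $\dot V=e^t\beta\cdot A\beta$. By (6), $W(X)=V(X)-p\cdot X$ is nonincreasing, and it is constant exactly when play is almost everywhere pure. This is the Lyapunov function of Gaunersdorfer and Hofbauer (1995). While $i$ is played,
$$dg_j/d\tau=1-k(s_j-s_i).\tag{7}$$
Subtracting adjacent payoffs gives, for every integer $j$,
$$y_{j+1}g_{j+1}-y_jg_j=h_jV-\varphi(y_jZ_j+y_{j+1}Z_{j+1}).\tag{8}$$

A *pure orbit* is a solution defined on $\mathbf R$ whose play is almost everywhere pure. Equivalently, it is a solution on $\mathbf R$ with $V=\tau$ throughout. Every Shapley polygon is a pure orbit.

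**Lemma 1** *(a) The solution from a point of $B$ is unique, stays in $B$ and has pure play. Its switches do not accumulate, and each moves forward on the circle by less than $\log b$.*

*(b) A solution with pure play on $(-\infty,t_0]$ lies in $B$, and so extends to a pure orbit.*

*(c) Fix the grid. Take a solution from $B$, or paths of (3) with $\delta\to1$ interpolated with time step $1-\delta$. Shift time by amounts tending to infinity. Then a subsequence converges locally uniformly to a pure orbit, and average play over bounded intervals converges too.*

**Proof:** Suppose first that play is pure on an interval ending at $t$. On a short final subinterval, only strategies with zero gap at $t$ are played. Let $D$ be the increment of $X$ over this subinterval. Whenever $D_i>0$, the gap of $i$ has not increased overall, so $p\cdot D\le(AD)_i$. By (6), $D$ has only one nonzero coordinate. Thus a single strategy is played just before $t$.

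(a) Let $l$ be the foremost best reply in the arc. For a short time, only the initial best replies can be played. Hence $\dot g_l\le e^t(p\cdot\beta-(A\beta)_l)$, which is negative unless $\beta=e_l$, when it is zero. Since $g_l$ starts at zero, $l$ is played. By (7), the other initial best replies drop out, and only strategies less than $\log b$ ahead can catch up. One does, because $\Delta<\varphi$. The state is then again in $B$. The first paragraph excludes an accumulation of switches.

(b) Given $t\le t_0$, some $l$ is played on a maximal interval $(t_1,t)$. Here $t_1$ is finite, since $e_l$ is not an equilibrium. Some $i\ne l$ is played just before $t_1$, so the best replies at $t_1$ lie in $[s_i,s_i+\log b]$. A strategy located at $s_l+\log b$ therefore has a positive gap at $t_1$, and this gap is constant until $t$. So the best replies at $t$ lie in $[s_l,s_l+\log b)$.

(c) The paths are uniformly Lipschitz. Along a subsequence they converge, and play converges weakly. The limit solves (2), because a strategy that is not a best reply at a point is not played near it. For a solution from $B$, $W(x(t))\to0$. For (3), $W(x_{n+1})\ge\delta W(x_n)$. In both cases $W\ge0$ on the limit. But $W(X)$ is nonincreasing and vanishes at $t=-\infty$, so $W=0$. ∎

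The strategies played along a pure orbit lift to an increasing sequence of integers, with steps in $s_j$ smaller than $\log b$. The lift is unique up to translation by multiples of $N$. We call the remaining integers *skipped*.

Let $\tau_j$ be the value of $\tau$ at which play moves beyond $j$. Put $T_j=\tau_j-\tau_{j-1}$, and let $G_j$ be the value of $g_j$ on $[\tau_{j-1},\tau_j]$. Then $T_j\ge0$, $0\le G_j\le\tau_j$ and $T_jG_j=0$. By (7),
$$G_j-G_{j-N}=\sum_{j-N<i<j}T_i\,(1-by_i/y_j).\tag{9}$$
A time shift multiplies the sequence $(T,G)$ by a positive constant. Since $Z_j$ grows only while $g_j=0$, (8) gives
$$T_j\le Z_j(\tau_j)\le\frac{h_j\tau_j}{\varphi y_j}.\tag{10}$$

**Lemma 2** *Let a nonnegative sequence $(T,G)$ satisfy (9) and $T_jG_j=0$ on a left half-line. Suppose it decays exponentially at $-\infty$, that $\tau_j=\sum_{i\le j}T_i$ is always positive, and that every interval of length $\log b$ contains an $s_j$ with $G_j=0$. Then it agrees on a left half-line with the sequence of a pure orbit.*

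**Proof:** Starting from $X=0$, play $j$ while $\tau\in(\tau_{j-1},\tau_j)$. By (9), the function $\tau-(AX)_j$ equals $G_j$ on $[\tau_{j-1},\tau_j]$. On $[\tau_{j-N},\tau_{j-1}]$ it is concave, because its slope $1-by_i/y_j$ decreases with $i$. So it is nonnegative, and it vanishes while $j$ is played. With $t=\log\sum_iX_i$, we obtain a solution of (2) to which Lemma 1(b) applies.

The two lifts agree. Otherwise $T$ would have $N-1$ consecutive zeros, and best replies at that moment would meet every arc of length $\log b$. This is impossible in $B$. ∎

**Lemma 3** *There is $\alpha>0$, depending only on $\varphi$, such that $\tau_{j-N}\le(1-\alpha)\tau_j$ on every pure orbit.*

**Proof:** Divide the circle into $m$ half-open arcs $J$ of length $\eta=L/m<1$, with left endpoints $s_J$. For arcs containing a strategy, put $g_J=\min_{i\in J}g_i$. One of the $m+1$ intervals $(\eta^{n+1}\tau_j,\eta^n\tau_j]$, $0\le n\le m$, contains none of the numbers $g_J(\tau_j)$. Call it $(\eta D,D]$.

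Let $\mu_J$ be the fraction of $(\tau_j-D,\tau_j)$ during which play is in $J$. If $\mu_J>0$, then $g_J(\tau_j)\le D$, and hence $g_J(\tau_j)\le\eta D$. While play is in $J'$,
$$dg_J/d\tau\ge1-k(s_J-s_{J'})-2\eta .$$
This holds also for $J'=J$, since then $g_J=0$. Integrating, averaging over $J$ and symmetrising, we find
$$\sum_{J,J'}\mu_J\mu_{J'}\,d(s_J-s_{J'})\le3\eta,\qquad d(s)=1-\frac{\cosh(s-L/2)}{\cosh(L/2)}\quad(0\le s\le L).$$
The function $d$ is continuous on the circle and vanishes only at zero.

Fix $\zeta>0$ with $4\zeta<L-2\log b$. By the last inequality, there is a point $s^*$ such that the fraction of play farther than $\zeta$ from $s^*$ tends to zero with $\eta$. Fix $m$ sufficiently large. By (7), every strategy in the arc $s^*+[\log b+2\zeta,L-2\zeta]$ then has, at $\tau_j$, a gap of at least
$$\tfrac12(1-e^{-\zeta})D\ \ge\ \tfrac12(1-e^{-\zeta})\eta^m\tau_j=:\alpha\tau_j .$$
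This arc is longer than $\log b$, so one of its strategies had zero gap at some moment in $[\tau_{j-N},\tau_j]$. Therefore $\tau_j-\tau_{j-N}\ge\alpha\tau_j$. ∎

**Lemma 4** *Fix $\varphi$, $\alpha$ and $C$, and take grids with $\Delta\to0$. On each, let $(T_j,G_j)_{j\le n}$ be nonnegative, with $T_jG_j=0$, $G_n=0$ and $\tau_j=\sum_{i\le j}T_i\in(0,\infty)$. Suppose that*
$$G_j\le\tau_j,\qquad T_j\le C\tau_jh_j/y_j,\qquad \tau_{j-N}\le(1-\alpha)\tau_j,$$
*and that (9) holds with error $o(\tau_j)$, uniformly in $j$. Then $\tau_j/\tau_n-y_j/y_n\to0$ uniformly in $j\le n$.*

**Proof:** Normalise $\tau_n=1$ and translate $s_n$ to zero. Along a subsequence, $\tau_j$, viewed as a function of $s_j$, converges uniformly to a Lipschitz function $\tau$ on $(-\infty,0]$. It satisfies $\tau(0)=1$, $0\le\tau'\le C\tau$ and $\tau(s-L)\le(1-\alpha)\tau(s)$. In particular it is positive and decays exponentially.

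Put $z(s)=\sum_{m\ge0}\tau'(s-mL)$, so that $0\le z\le C\tau/\alpha$. Summing (9) over $j,j-N,\dots$ shows that $G_j$ also converges uniformly, and
$$\tau(s)=\int_{s-L}^sz(u)\,du,\qquad G(s)=\int_{s-L}^s(1-be^{u-s})z(u)\,du .$$
Moreover $G\ge0$, $G(0)=0$, and $G\tau'=0$ almost everywhere. Writing $z_-(s)=z(s-L)$ and differentiating,
$$\tau'=z-z_-,\qquad \varphi(z+z_-)=\tau-G-G'.$$
Almost everywhere on $\{\tau'>0\}$ we have $G=G'=0$. Hence $\tau\tau'=\varphi(z^2-z_-^2)$ almost everywhere. Integrating from $-\infty$ gives
$$\tau(s)^2=2\varphi\int_{s-L}^sz^2 .$$

At a zero $s$ of $G$, we have $\tau(s)=\int_{s-L}^sbe^{u-s}z(u)\,du$. Since $\int_{s-L}^sb^2e^{2(u-s)}du=2\varphi$, equality holds in the Cauchy–Schwarz inequality. So $z$ is proportional to $e^u$ on $(s-L,s)$.

Every open interval of length $L$ contains a zero of $G$, because $\tau$ is not constant on it. These windows therefore overlap and cover $(-\infty,0)$. It follows that $\tau(s)=e^s$. ∎

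By (10) and Lemma 3, Lemma 4 applies to pure orbits, with $n$ any played index. Thus, as $\Delta\to0$, we have $\tau_i/\tau_j-y_i/y_j\to0$ uniformly over pure orbits and over pairs with $|s_i-s_j|$ bounded.

Let $\sigma$ be a periodic set of integers. A sequence $(T,G)$ *follows $\sigma$ at $j$* if $T_j=0$ when $j\in\sigma$, and $G_j=0$ when $j\notin\sigma$.

**Lemma 5** *Suppose some pure orbit follows $\sigma$ on a left half-line. Suppose also that there is $\gamma>0$ such that every pure orbit doing so follows $\sigma$ everywhere, with $T_j+G_j\ge\gamma\tau_j$. Then these orbits form a single Shapley polygon, which is asymptotically stable.*

**Proof:** Let $S$ be the space of real sequences on $\mathbf Z$ that satisfy (9), follow $\sigma$ and decay exponentially at $-\infty$. Consecutive indices $i<l$ outside $\sigma$ have $y_l<by_i$. So (9) at $l$ determines $T_i$ from earlier values, and (9) then determines the intervening $G_j$.

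Elements of $S$ are thus two-sided orbits of a periodic linear recursion of finite order. Hence $S$ is finite dimensional, and restriction to a sufficiently long window is injective. Let $P$ be the shift by a common multiple of $N$ and the period of $\sigma$. Its eigenvalues on $S$ have modulus greater than one.

The nonnegative elements of $S$ form a nonzero closed convex cone $K$, which contains no line and satisfies $PK=K$. By Lemma 2 and the hypothesis, a nonzero element of $S$ that is nonnegative on a left half-line is the sequence of a pure orbit, and so belongs to $K$.

A linear map preserving a closed, pointed, solid convex cone has an eigenvector in that cone for its spectral radius (Birkhoff (1967)). Apply this to $P^{-1}$ on the span of $K$. We obtain $\xi\in K\setminus\{0\}$ with $P\xi=\rho\xi$, where $\rho>1$ is the least modulus of an eigenvalue of $P$ on that span. We claim that $\rho$ is simple and strictly dominant on $S$.

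Suppose first that an eigenvalue of modulus at least $\rho$ has an eigenvector independent of $\xi$. Take $\xi'\neq0$ in the associated real invariant line or plane, which does not contain $\xi$. The set of $\mu$ with $\xi+\mu\xi'\in K$ is closed and contains zero.

This set is also open. For such $\mu$, the norm of $P^{-m}(\xi+\mu\xi')$ is at least a constant times $\rho^{-m}$. Since $\tau_j$ bounds all earlier entries and $T_j+G_j\ge\gamma\tau_j$, the same lower bound holds, up to a constant, for every entry $m$ periods to the left that is not forced to vanish. The entries of $\xi'$ there are $O(\rho^{-m})$. A small change in $\mu$ therefore preserves nonnegativity on a left half-line. So $K$ contains a line, a contradiction.

Suppose next that $P\xi'=\rho(\xi'+\xi)$. Then $P^m(-\xi')=-\rho^m(\xi'+m\xi)$ for all integers $m$. So $-\xi'$ is nonnegative far to the left and has negative entries far to the right, again a contradiction.

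This proves the claim. By the choice of $\rho$, $K$ is a ray, and $P\xi=\rho\xi$ says that its orbit is closed.

The strict inequalities and the concavity noted in Lemma 2 show that exactly two strategies tie at each switch, and that the best reply is unique between switches. By (7), the switches are transversal. Nearby solutions therefore have a linear return map for the gap vector. Its generalised eigenvectors with eigenvalues of modulus above one generate elements of $S$, so $\rho$ is its simple dominant eigenvalue. Nearby gap vectors thus stay close in direction to that of the polygon, follow $\sigma$ forever, and converge to it in direction. The increments of $X$ are linear in the gap vector and grow like $\rho^m$. Hence $x$ stays close to the polygon and converges to it. ∎

### Proof of Proposition 1

**Step 1: a local recursion.** Let $N=M+1$ with $M$ divisible by four. Put $\theta=1/r$ and $q=r^{-1/N}$, and define
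$$c_j=G_j/\varphi,\qquad a_j=T_j+c_{j+1}-c_j,\qquad \hat\Phi_j=\frac{b(1-q)}{\varphi}\sum_{m=0}^{N-1}q^mT_{j-m}.$$
Summation by parts turns (9) into
$$\tau_{j-1}+\tau_{j-N}+c_j-c_{j-N}=\frac{b(1-q)}\varphi\sum_{m=0}^{N-1}q^m\tau_{j-1-m}.$$
Taking differences, we obtain, with $\Phi=\hat\Phi$,
$$a_j=\Phi_j-a_{j-M}+c_{j-M+1}-c_{j-M-1}.\tag{11}$$
Nonnegativity and $T_jG_j=0$ are equivalent to
$$c_j=(c_{j+1}-a_j)_+ .\tag{12}$$
Suppose for the moment that $\Phi$ is locally constant and grows by the factor $r$ in each round. Measure $a$ and $c$ in units of $\Phi/(1+\theta)$, and put $w=1-a$. Then (11) and (12) become
$$c_j=(c_{j+1}+w_j-1)_+,\qquad w_{j+M}=-\theta\,(w_j+c_{j+1}-c_{j-1}).\tag{13}$$
We first solve (13), and then return to the exact equations.

**Step 2: a pattern of period nine.** Consider sites $1,2,3$, with $c_0=c_4=0$ and $(w_1,w_2,w_3)=(u,v,-u)$. One round of (13) is
$$c_3=(-u-1)_+,\qquad c_2=(c_3+v-1)_+,\qquad c_1=(c_2+u-1)_+,$$
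$$u'=-\theta(u+c_2),\qquad v'=-\theta(v+c_3-c_1).$$
Since $\theta=1-2\varphi+O(\varphi^2)$, substitution shows that the following is a cycle up to errors $O(\varphi^2)$. The last two columns are explained below.

| $n$ | $u$ | $v$ | $c_1$ | $c_2$ | $c_3$ | $\psi^-$ | $\psi^+$ |
|---|---|---|---|---|---|---|---|
| 1 | $-2+27\varphi$ | $1-66\varphi$ | 0 | $1-93\varphi$ | $1-27\varphi$ | $20\varphi$ | $-1+46\varphi$ |
| 2 | $1+64\varphi$ | $-2+97\varphi$ | $64\varphi$ | 0 | 0 | $1-49\varphi$ | $1+16\varphi$ |
| 3 | $-1-62\varphi$ | $2-37\varphi$ | 0 | $1+25\varphi$ | $62\varphi$ | $-1+51\varphi$ | $-1-14\varphi$ |
| 4 | $37\varphi$ | $-2-21\varphi$ | 0 | 0 | 0 | $1+9\varphi$ | $1+12\varphi$ |
| 5 | $-37\varphi$ | $2+17\varphi$ | 0 | $1+17\varphi$ | 0 | $-1-7\varphi$ | $-1-10\varphi$ |
| 6 | $-1+22\varphi$ | $-2-13\varphi$ | 0 | 0 | 0 | $1+5\varphi$ | $1+8\varphi$ |
| 7 | $1-24\varphi$ | $2+9\varphi$ | $1-15\varphi$ | $1+9\varphi$ | 0 | $-1-3\varphi$ | $-21\varphi$ |
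| 8 | $-2+19\varphi$ | $-1-22\varphi$ | 0 | 0 | $1-19\varphi$ | $1+\varphi$ | $21\varphi$ |
| 9 | $2-23\varphi$ | $41\varphi$ | $1-23\varphi$ | 0 | 0 | $-20\varphi$ | $1-44\varphi$ |

Fix the branches of the positive parts as in the table. In the linear part of a round, a positive $c_3$ contributes the shear $v\mapsto v-u$. Then a positive $c_2$ contributes $u\mapsto u+v$, and a positive $c_1$ contributes $v\mapsto v-u$. The round ends with multiplication by $-\theta$. The product over nine rounds is
$$\theta^9\begin{pmatrix}3&2\\-8&-5\end{pmatrix},$$
which has the double eigenvalue $-\theta^9$. Without the restriction $w_3=-w_1$, the sum $w_1+w_3$ is multiplied by $-\theta$ in each round. So the third eigenvalue is also $-\theta^9$.

These eigenvalues stay away from one as $\varphi\to0$. The affine equations therefore have an exact cycle within $O(\varphi^2)$ of the table. Wherever the table shows a zero, the argument of the positive part is at most $-1+O(\varphi)$, with two exceptions. To first order, it is $-20\varphi$ for $c_1$ in row 5 and $-22\varphi$ for $c_3$ in row 6. For small $\varphi$, the exact cycle thus takes the stated branches, with strict inequalities.

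Now place a site $0$ between two such triples, the left one in row $n$ and the right one in row $n'$. It obeys $w_0'=-\theta(w_0+c_1(n')-c_3(n))$. Its periodic solution satisfies
$$w_0+c_1(n')=\psi^-_n+\psi^+_{n'},$$
where $\psi^\pm$ are the solutions of period nine of
$$\psi^-_{n+1}=-\theta\bigl(\psi^-_n-c_3(n)\bigr),\qquad \psi^+_{n+1}=-\theta\psi^+_n+c_1(n+1).$$
The table gives these up to $O(\varphi^2)$. To have $c_0=0$ strictly, we need $\psi^-_n+\psi^+_{n'}<1$ in all nine rounds. There are two ways to arrange this.

- If $n'=n+6$, the sum is, to first order, $1-28\varphi$ for $n=2$ and $1-12\varphi$ for $n=9$. Otherwise it is $O(\varphi)$.
- If $n'=n+8$, the sum is, to first order, $1-24\varphi$ for $n=1$ and $1-20\varphi$ for $n=8$. Otherwise it is $O(\varphi)$.

Choose $\varphi_0$ so that all these strict inequalities hold for $\varphi<\varphi_0$, and fix such a $\varphi$. Take any phases $n_i\in\mathbf Z/9\mathbf Z$, $i\in\mathbf Z$, with
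$$n_{i+1}-n_i\in\{6,8\},\qquad n_{i+M/4}=n_i+1.\tag{14}$$
Putting row $n_i$ on the sites $4i+1,4i+2,4i+3$ gives an exact solution $(w^*,c^*)$ of (13). The set $\sigma=\{j:c_j^*>0\}$ has period $9M$ and contains no multiple of four. We verify the hypotheses of Lemma 5 for $\sigma$. All estimates below are uniform in the phases.

**Step 3: the response to regular forcing.** Given a real sequence $a$, put $c_j^\sigma=0$ off $\sigma$ and $c_j^\sigma=c^\sigma_{j+1}-a_j$ on $\sigma$. Put $T_j^\sigma=a_j+c_j^\sigma-c_{j+1}^\sigma$. On each *block* $\{4i,\dots,4i+3\}$, these are linear functions of the values of $a$ on that block.

Consider (11) with $c=c^\sigma$, for a given $\Phi$ that decays exponentially at $-\infty$. On a triple, its homogeneous part is the linear map of Step 2 with $\theta=1$. Products over $m$ rounds therefore grow at most quadratically, and at most cubically at the separating sites. The unique exponentially decaying solution is
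$$a_j=\sum_{m\ge0}\sum_{|d|\le3}H_{j,m,d}\,\Phi_{j-mM+d},\qquad |H_{j,m,d}|\le C(1+m)^3,$$
where $C$ is an absolute constant and the terms with $m=0$ reduce to $\Phi_j$. Replacing each $\Phi_{j-mM+d}$ by $(1+\theta)\theta^m$ turns the sum into $1-w_j^*$, by (13).

Call a positive sequence $\Phi$ *$\eta$-regular* if
$$|\log(\Phi_i/\Phi_j)-(s_i-s_j)|\le\eta\quad\text{whenever }|i-j|\le N.$$
For such a sequence,
$$\Phi_{j-mM+d}/\Phi_j=\theta^m\exp O\bigl((m+1)(\eta+1/N)\bigr).$$
By dominated convergence, $(1+\theta)a_j/\Phi_j-(1-w_j^*)$ tends to zero uniformly as $\eta\to0$ and $N\to\infty$.

The inequalities in Step 2 are strict. We can therefore fix $\eta\in(0,L/2)$ and $C_1$, depending only on $\varphi$, with the following property for large $N$. If $\Phi$ is $\eta$-regular up to the end of a block, then up to that point
$$T_j^\sigma\ge0,\qquad c_j^\sigma\ge0,\qquad \Phi_j/C_1\le T_j^\sigma+c_j^\sigma\le C_1\Phi_j.\tag{15}$$
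In particular, $c^\sigma$ satisfies (12) there.

**Step 4: the pattern persists.** On a pure orbit, Lemma 4 shows that $N\hat\Phi_j/\tau_j$ tends uniformly to a positive constant, and that $\hat\Phi$ is $\eta$-regular for large $N$.

Suppose the orbit follows $\sigma$ up to a multiple $J$ of four. Then (11) holds with $c=c^\sigma$ for all $j<J+M$. By (15), both $c$ and $c^\sigma$ satisfy (12) in this range.

Successive played indices differ by less than $N/2$, so some $l$ with $J+4\le l<J+M$ is played. There $c_l=0\le c_l^\sigma$. Since (12) is monotone in $c_{j+1}$, we get $c_{J+4}\le c_{J+4}^\sigma=0$. Hence $c_j=c_j^\sigma$ for all $j\le J+4$.

By induction, the orbit follows $\sigma$ everywhere. The bound $T_j+G_j\ge\gamma\tau_j$, with $\gamma$ depending on $N$, follows from (15).

**Step 5: the pattern occurs.** For $j<0$, put $\Phi_j=y_j$, and define $a$, $c=c^\sigma$ and $T=T^\sigma$ as in Step 3. Then $(1+\theta)a_j/y_j=1-w_j^*+o(1)$ as $N\to\infty$.

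By (13), the sum of $w^*$ over an interval $I$ is $-\theta$ times its sum over $I-M$, plus a bounded term. Such sums are therefore uniformly bounded. Also, $T_j-a_j$ telescopes. Summing by parts, we may replace $T_i$ by $y_i/(1+\theta)$ in $\hat\Phi_j$, with error $o(y_j)$. Since $b(1-\theta)=2\varphi$, this gives
$$\hat\Phi_j=(1+o(1))\Phi_j\quad\text{uniformly for } j<0.$$

For $j\ge0$, continue block by block, using (11) with $\Phi_j=\hat\Phi_j$. The four new unknowns enter $\hat\Phi$ with coefficients $O(1/N)$, so they are uniquely determined. With $G=\varphi c$, the error in (9) at $j$ is
$$\varphi\sum_{i<\min(j,0)}(\Phi_i-\hat\Phi_i).$$

We claim that $\Phi$ remains $\eta$-regular. Suppose it is so up to $4i-1$, where $i\ge0$. By (15), up to that point $T_j$ is at most of order $\Phi_j$, and is of exactly that order at multiples of four. Hence $\tau_j$ is of order $N\Phi_j$, and the error in (9) is $o(\tau_j)$. The hypotheses of Lemma 4 thus hold with $n=4i-4$ and with constants depending only on $\varphi$.

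It follows that $\hat\Phi$, and so $\Phi$, is $o(1)$-regular on $[n-N,n]$, uniformly in $i$. By (11), the values of $T$ on the next block are $O(\Phi_n)$. So $\hat\Phi_j=(1+O(1/N))\hat\Phi_n$ for $n<j\le n+7$. For large $N$, regularity therefore extends to $4i+3$, which proves the claim.

Now fix $N$. For $j\ge0$ the error in (9) is constant, while $\tau_j$ grows exponentially. Shift the sequence by large multiples of $9MN$, normalise $\tau_0=1$, and pass to a subsequential limit. By regularity and (15), the limit is nonnegative, follows $\sigma$, has $\tau_j>0$ and decays exponentially at $-\infty$. It satisfies (9) exactly.

Lemma 2 supplies a pure orbit following $\sigma$ on a left half-line. By Step 4 and Lemma 5, there is an asymptotically stable polygon whose skipped set is exactly $\sigma$.

**Step 6: counting.** In (14), choose the first $M/4-8$ increments freely. The last eight can be given any sum modulo nine. So there are at least $2^{M/4-8}$ admissible phase sequences.

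They give distinct sets $\sigma$, because each triple runs through all nine rows, and only row 7 has both $c_1$ and $c_2$ positive. A polygon determines its skipped set up to translation, and $\sigma$ has at most $9M$ translates. The number of stable polygons is therefore at least $2^{M/4-8}/(9M)$, which exceeds $2^{N/5}$ for large $N$.

**Step 7: the equilibrium.** Take a symmetric equilibrium, scaled so that $(1-q)V=\varphi$. Then (8) reads
$$g_{j+1}-qg_j=\varphi(1-qZ_j-Z_{j+1}).$$
If all prices are used, periodicity forces $Z_j=1/(1+q)$ for all $j$.

Otherwise, let $l$ be used and $l-1$ unused. Then $Z_l=1+qg_{l-1}/\varphi$ and $qZ_l\le1$. For large $N$ this gives $g_{l-1}\le\varphi(1-q)/q^2<\varphi/2$. So $l-2$ is used, and $Z_{l-2}>1/(2q)>1/(1+q)$.

Unused prices are thus isolated, and every run of used prices begins and ends with $Z$ above $1/(1+q)$. Within a run, $Z$ alternates about this value, so each run has odd length. This would make $N$ even. ∎

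### Proof of Proposition 2

Pure orbits exist by Lemma 1(c). Let $u$ be the supremum of $\tau_{j+1-N}/\tau_j$ over all pure orbits and all $j$. Evaluate (8) at $\tau_j$, and apply (10) at $j-N$ and $j+1-N$. If $h_{j+1}\le\kappa h_j$, we obtain
$$\bigl(1-(1+\kappa)u\bigr)h_j\tau_j\ \le\ y_{j+1}G_{j+1}-y_jG_j+\varphi y_jT_j\ \le\ h_j\tau_j.\tag{16}$$

Suppose $(1+\kappa)u<1$. If $j$ were skipped and $j+1$ played, the middle expression would be nonpositive, which is impossible. So nothing is skipped, $G=0$, and (16) bounds $T_j/\tau_j$ away from zero. By Lemma 5 with $\sigma$ empty, all pure orbits form one asymptotically stable polygon. The remaining assertions follow from Lemma 1(c), by averaging over windows one period long.

In case (a), Lemma 4 gives $u\to1/r$ as $\Delta\to0$, and we are done.

In case (b), $r=11$, $b=11/6$ and $\Delta=1/10$. The ratios $h_{j+1}/h_j$ are $m/(m-2)$ for $12\le m\le100$, together with $11/10$ and $1/9$. So we may take $\kappa=1.2$. Suppose, for a contradiction, that $\nu=2.2u-1\ge0$.

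For an $N$-periodic sequence $f$, let $\Psi_f$ be the linear interpolation of the points $(y_i,y_if_i)$, and put
$$\langle f\rangle=\int_{Y_0}^{rY_0}\Psi_f(Y)\,Y^{-2}\,dY.$$
This is a positive linear functional, independent of $Y_0$.

Let $f^m_i=1-k(s_i-s_m)$, and rescale so that $y_m=1$. Then $\Psi_{f^m}$ interpolates $Y-b$ on $[1,r]$, except that both end values are replaced by zero. The change at $1$ raises the integral, and the change at $r$ lowers it by at most $\varphi\Delta/2$. Interpolating $(Y-b)_+$ across its kink adds at most $\Delta^2/8$. Hence
$$\langle f^m\rangle\ge L-2\varphi-\frac{\varphi\Delta}2>0.689,\qquad \langle f^m_+\rangle\le\log\frac rb-\varphi+\frac{\Delta^2}8<0.96 .$$

Take $j$ with $j+1$ played. At $\tau_j$ we have $g=\sum_{m=1}^NZ_mf^m$. Also, for $j-N<i\le j$,
$$g_i\le G_i+\sum_{m=j+2-N}^{j}T_m(f_i^m)_+ .$$
Writing $\bar G$ for the periodic extension of $(G_i)_{j-N<i\le j}$, we conclude that
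$$0.689\,\tau_j\le\langle\bar G\rangle+0.96\,(\tau_j-\tau_{j+1-N}).\tag{17}$$

Consider a jump between successive played indices $i<l\le j+1$. By (16), the interpolation of $y_mG_m$ on $[y_i,y_l]$ is at most $\tau_j\min\{Y-y_i,\nu(y_l-Y)\}$. Its integral against $Y^{-2}$ is therefore at most $\tau_jE(s_l-s_i)$, where
$$E(s)=(1+\nu)\log\frac{1+\nu e^s}{1+\nu}-\nu s .$$
The function $E$ is convex, with $E(0)=0$. The jumps that contribute to $\langle\bar G\rangle$ each have length below $\log b$. Their total length is at most $L+\log b<5\log b$, since $b^4>11$. So $\langle\bar G\rangle\le5\tau_jE(\log b)$. Moreover,
$$E(\log b)\le\int_1^{5/4}\frac{Y-1}{Y^2}\,dY+\nu\int_{5/4}^{11/6}\frac{11/6-Y}{Y^2}\,dY\le0.024+0.084\,\nu .$$

Within a jump, $\tau_{j+1-N}/\tau_j$ is nondecreasing in $j$. So $u$ is also the supremum over those $j$ for which $j+1$ is played. Now (17) yields
$$0.689\le0.12+0.42\,(2.2u-1)+0.96\,(1-u)=0.66-0.036\,u,$$
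which is false. ∎

### Proof of Proposition 3

Consider any round of a pure orbit. Label its indices $1,\dots,N$ and normalise $\tau_0=1$. By Lemmas 3 and 4, as $\Delta\to0$ the measure with mass $T_j$ at $s_j$ converges to $e^s\,ds$ on $(-\infty,L]$, uniformly over orbits and rounds.

At the start of the round, $Z_i=\sum_{m\ge1}T_{i-mN}$. Therefore
$$e^t=\sum_{i=1}^Ny_iZ_i\longrightarrow\int_0^L\frac{e^{2s}}{r-1}\,ds=\frac{r+1}2 .$$
By the time play moves beyond $j$, this quantity has increased by $\sum_{i=1}^jy_iT_i=(y_j^2-1)/2+o(1)$. The time spent at prices $p_1,\dots,p_j$ is thus
$$\log\frac{r+p_j^{-2}}{r+1}+o(1),$$
and the whole round lasts $L+o(1)$.

For a sufficiently small mesh, average play over every sufficiently long window of every pure orbit is therefore within $\varepsilon/2$ of (4). This proves (i). Dividing time into such windows and applying Lemma 1(c) proves (ii) and (iii). ∎
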